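# Square-root and logarithmic transmission-rate laws for string stability against leader manoeuvres over a shared lossy channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast a shared wireless channel must be for a predecessor-following platoon of $N$ vehicles to be $\mathcal L_p$ string stable in expectation, $1\le p<\infty$. The platoon starts in formation and is disturbed only by its leader. Transmissions occur at Poisson times, serve one link each, and are lost at random. We optimise over all controllers and all scheduling protocols that do not depend on the vehicle states. When the input is the leader's desired acceleration, encoding is linear, and on-board sensing is absent or slower than the time headway, the least rate is of order $\sqrt N$. For $p=2$ and no sensing, we give its constant in closed form, within a factor of two in expectation and exactly for a pathwise criterion. When the input also includes the leader's velocity and there is no sensing, the least rate is of order $\ln N$ with acknowledgements and $\ln^2N$ without them. Without sensing, round-robin and random access need a rate at least proportional to $N$, whatever the controllers.

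**Index Terms**—Vehicle platooning, Stochastic string stability, Scheduling protocols, Packet dropouts, Fundamental limits.

## I. Introduction

Cooperative adaptive cruise control lets vehicles travel close together by exchanging data over a wireless network. The design must be *string stable*: the effect of a disturbance must stay bounded however long the platoon is [1]–[3]. The network has a scalability problem of its own, because every added vehicle competes for the same channel. It is therefore natural to ask how much communication string stability requires.

Existing analyses mostly fix a controller structure and certify it under a given network. This has been done for sampling and delays [4], event-triggered transmissions [5], packet losses [6], [7], additive noise [8], and random delays [9]. Impossibility results such as [10] concern the control architecture and hold even with perfect local communication. Data-rate theorems [11] give limits over all controllers, but they concern the stabilisation of unstable plants.

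The closest work is that of Maass, Vargas, Peters and Yuz [12]. Building on [13], they model a platoon with Poisson transmissions, packet losses and a scheduling protocol. They give sufficient conditions for $\mathcal L_2$ string stability in expectation that relate the transmission rate $\lambda$, the success probability $\alpha$ and the time headway $h$. These conditions use the sampled-data protocol, in which all $N-1$ links transmit together, so the traffic is proportional to $N$. For round-robin, which serves one link at a time, their constants depend on $N$. They conclude that the protocol matters and leave its systematic study open [12, Remark 3].

Here we optimise over the protocol and the controllers together. We keep the vehicle and channel models of [12], with one link served per transmission. Throughout, the platoon starts in formation, only the leader disturbs it, and the schedule does not depend on the vehicle states. The contributions are as follows.

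$(i)$ Let the input be the leader's desired acceleration. For linear encoders and every $p\in[1,\infty)$, the least rate is of order $\sqrt N$. This holds without on-board sensing of the predecessor, and also with sensing whose latency exceeds $h$.

$(ii)$ Let the input be the leader's velocity and desired acceleration, as in [12], with no on-board sensing. The least rate is of order $\ln N$ with acknowledgements and $\ln^2N$ without them. Round-robin and random access need at least a constant times $N$. These lower bounds allow arbitrary encoders.

$(iii)$ In the setting of $(i)$ with $p=2$ and no sensing, we identify the rate

$$
\Lambda_N=\frac{2}{\pi\alpha m h}\sqrt{2N\ln\Big(1+\frac{h^2}{2\gamma}\Big)},\tag{1}
$$

where $m$ is the number of real values in a packet and $\gamma$ is the allowed gain to the spacing errors. The least rate for gain $\gamma$ in expectation lies asymptotically between $0.55\Lambda_N$ and $\Lambda_N$. For a pathwise gain over a polynomially long horizon, $\Lambda_N$ is the exact asymptotic threshold, even among continuous nonlinear encoders.

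To our knowledge, these are the first matching upper and lower bounds on the total rate needed for string stability. Several ingredients are borrowed. Our dimension counts are in the spirit of Landau's sampling theorem [14]. They use the Borsuk–Ulam theorem as in [15] and Gaussian test inputs as in [16]. The extra logarithm without acknowledgements has the same origin as the logarithmic block length in line networks [17], and the bound for random access is an information-velocity argument [18]. Assigning different bandwidths to different vehicles appears in [19], and updating distant nodes less often is familiar from routing [20].

**Notation:** We write $\|\cdot\|_p$ for the $\mathcal L_p(\mathbb R)$ norm, $\|\cdot\|_{p,I}$ for the norm on an interval $I$, and $|\cdot|_p$ for the vector $p$-norm. The symbols $D$, $*$ and $\mathrm j$ denote the time derivative, convolution and the imaginary unit. Probability and expectation are $\mathbb P$ and $\mathbf E$. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $\lambda$, the vehicle index or the input.

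## II. Problem setting

### A. Platoon description

Vehicles $\mathcal V_1,\dots,\mathcal V_N$ follow a virtual leader $\mathcal V_0$. All variables are deviations from steady cruising in formation, and they vanish for $t<0$. As in [2], [12],

$$
\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=-a_i+u_i,\qquad i=0,\dots,N,\tag{2}
$$

with zero initial state and $\tau>0$. Thus $u_i=D^2(1+\tau D)s_i$ and $\|a_i\|_p\le\|u_i\|_p$. For a time headway $h>0$, the spacing errors are

$$
\xi_i=s_{i-1}-Hs_i,\qquad H:=1+hD.\tag{3}
$$

Vehicle $\mathcal V_1$ knows $u_0$ up to the present time. Every vehicle knows its own state, its index, $N$ and a common clock. Vehicle $\mathcal V_n$ may also observe $(s_{n-1},v_{n-1},a_{n-1},u_{n-1})$ with on-board sensors, after a latency $\vartheta\in(0,\infty]$. The value $\vartheta=\infty$ means that all information about the predecessor arrives over the network. This is the second configuration studied in [12].

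### B. Main objectives

We seek the least transmission rate at which some design keeps all spacing errors within a prescribed gain of the input $w$. We consider two inputs:

$$
w=u_0\qquad\text{or}\qquad w=(v_0,u_0).
$$

The second is the input of [12]. The first is more demanding, and it covers manoeuvres that end at a new cruising speed (cf. [12, Remark 2]). We put $w_i=u_i$ or $w_i=(v_i,u_i)$ accordingly.

### C. String stability notion

A *scheme* consists of a protocol, encoders and controllers, as specified in Section III.

**Definition 1.** Let $p\in[1,\infty)$ and $\gamma>0$. A scheme has *gain $\gamma$* if, for every deterministic input with $w\in\mathcal L_p$,

$$
\mathbf E\|\xi_i\|_p\le\gamma\|w\|_p,\qquad i=1,\dots,N.\tag{4}
$$

A family of schemes indexed by $N$ is *$\mathcal L_p$ string stable in expectation with gain $\gamma$* if, in addition, $\mathbf E\|w_i\|_p\le C\|w\|_p$ for all $i$ and $N$. $\square$

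For $w=(v_0,u_0)$, this is [12, Definition 1] with zero initial state and infinite horizon. Our lower bounds in expectation use only (4).

## III. Inter-vehicle wireless communication

### A. Transmission instants and packet losses

Link $n\in\{2,\dots,N\}$ carries packets from $\mathcal V_{n-1}$ to $\mathcal V_n$ and to no other vehicle. A packet holds $m$ real numbers. The two configurations of [12] have $m=1$ and $m=3$.

**Assumption 1.** The transmission instants $t_0<t_1<\cdots$ form a Poisson process of rate $\lambda$. The outcomes $\theta(k)\in\{0,1\}$ are i.i.d. and independent of the instants. Transmission $k$ succeeds if $\theta(k)=1$, which has probability $\alpha\in(0,1)$. $\square$

### B. Scheduling protocols

**Assumption 2.** Instant $t_k$ is assigned to a single link $\sigma(k)$. In an *open-loop* protocol, $\sigma(k)$ is a function of $t_0,\dots,t_k$ and an independent random seed. In an *acknowledged* protocol, it may also depend on $\theta(0),\dots,\theta(k-1)$. $\square$

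**Example 1 (Round-robin).** The links are served cyclically in a fixed order.

**Example 2 (Random access).** The $\sigma(k)$ are i.i.d. and independent of the instants. Their distribution is arbitrary and may depend on $N$.

### C. Encoders and controllers

Let $\varpi$ denote the *channel realisation*, that is, the instants, the outcomes and the seed.

**Assumption 3.** Fix $\varpi$ and $t$. The trajectory of $\mathcal V_1$ and the packets it sends up to time $t$ are determined by $u_0$ on $[0,t]$. For $n\ge2$, those of $\mathcal V_n$ are determined by the packets it receives up to time $t$ and the trajectory of $\mathcal V_{n-1}$ up to time $t-\vartheta$. A sender may stay silent, but this decision depends on $\varpi$ only. All rules are jointly measurable. $\square$

A scheme is *linear* if, for each $\varpi$, every packet is a linear function of $u_0$. This covers linear controllers combined with holds, linear predictors or intermittent Kalman filters. A scheme is *continuous* if, for each $\varpi$, every packet depends continuously on $u_0$ in each finite-dimensional space of inputs.

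The lower bounds allow the vehicles to know all of $\varpi$ in advance. Our constructions are causal.

## IV. String stability: Growth of the transmission rate

### A. Acceleration input

Zero spacing errors would give $s_n=H^{-n}s_0$. This filter has a delay of about $nh$ and a bandwidth of order $n^{-1/2}$. So link $n$ should need about $n^{-1/2}$ samples per second, and the delay leaves time to deliver them in batches. Summing over the links suggests a total rate of order $\sqrt N$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $w=u_0$, $p\in[1,\infty)$, $\gamma>0$ and $h<\vartheta\le\infty$. There are $c,C>0$ such that the following holds for all large $N$.

$(i)$ Every linear scheme with gain $\gamma$ satisfies $\alpha m\lambda\ge c\sqrt N$.

$(ii)$ If $\alpha m\lambda\ge C\sqrt N$, then there are linear schemes that are $\mathcal L_p$ string stable in expectation with gain $\gamma$. They use an open-loop protocol and no on-board sensing.

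**Proof:** See Appendix B. $\blacksquare$

**Remark 1.** The condition $\vartheta>h$ cannot be dropped. If $\vartheta\le h$, each vehicle can apply $u_n(t)=u_{n-1}(t-h)$. By Taylor's formula, this gives gain $h^2/2$ with no transmissions. For $\gamma\ge h^2/2$, the least rate therefore jumps from zero to order $\sqrt N$ when the headway falls below the sensing latency. $\square$

### B. Velocity and acceleration input

**Theorem 2.** Let Assumptions 1–3 hold, and let $w=(v_0,u_0)$, $p\in[1,\infty)$, $\gamma>0$ and $\vartheta=\infty$. There are $c,C>0$ such that the following holds for all large $N$.

$(i)$ Every scheme with gain $\gamma$ satisfies $\lambda\ge c\ln N$. If its protocol is open-loop, then $\lambda\ge c\ln^2N$.

$(ii)$ There are linear schemes that are $\mathcal L_p$ string stable in expectation with gain $\gamma$, using an acknowledged protocol if $\lambda\ge C\ln N$, and an open-loop protocol if $\lambda\ge C\ln^2N$.

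**Proof:** See Appendix C. $\blacksquare$

The protocol in $(ii)$ runs about $\log_2N$ round-robins in parallel. The $j$-th one visits only the first $2^{j+1}$ vehicles. The next result shows that no choice of controller lets the two standard protocols do as well.

**Theorem 3.** Let Assumptions 1–3 hold, and let $p\in[1,\infty)$, $\gamma>0$ and $\vartheta=\infty$. For either input, every scheme with gain $\gamma$ that uses round-robin or random access satisfies $\lambda\ge cN$.

**Proof:** See Appendix D. $\blacksquare$

Round-robin serves the first links too rarely. Random access can favour those links, but the waiting times then add up along the platoon.

## V. Explicit string stability conditions

For $p=2$ we can compute the constant in Theorem 1. Put

$$
\beta:=\ln\Big(1+\frac{h^2}{2\gamma}\Big),\qquad X_*:=\frac{2\beta}{h^2},\qquad
\kappa:=\max_{0\le y\le1}\sqrt y\,\Big(1-\frac{e^{\beta y}-1}{\sqrt5\,(e^\beta-1)}\Big).
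$$

Then (1) reads $\alpha m\Lambda_N=(2/\pi)\sqrt{X_*N}$. Taking $y=1$ gives $\kappa\ge1-1/\sqrt5>0.55$. Moreover, $\kappa\to1$ as $h^2/\gamma\to\infty$.

We also consider the following *pathwise* property of a channel realisation:

$$
\|\xi_i\|_{2,[0,T]}\le\gamma\|u_0\|_{2,[0,T]}\quad\text{for all }u_0\in\mathcal L_2\text{ and all }i.\tag{5}
$$

**Theorem 4.** Let Assumptions 1–3 hold, and let $w=u_0$, $p=2$, $\gamma>0$ and $\vartheta=\infty$. Fix $\varepsilon\in(0,1)$ and $r\ge2$, and put $T=N^r$.

$(i)$ If $\lambda\ge(1+\varepsilon)\Lambda_N$ and $N$ is large, then a linear scheme with an open-loop protocol has gain $\gamma$ and satisfies $\mathbf E\|u_i\|_2\le(1+\varepsilon)\|u_0\|_2$ for all $i$. It also satisfies (5) with probability tending to one as $N\to\infty$.

$(ii)$ If $\lambda\le(1-\varepsilon)\Lambda_N$, then (5) fails for every continuous scheme, outside an event whose probability tends to zero.

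$(iii)$ For large $N$, every linear scheme with gain $\gamma$ satisfies $\lambda\ge(\kappa-\varepsilon)\Lambda_N$.

**Proof:** See Appendix E. $\blacksquare$

The threshold is a sum of Nyquist rates: link $n$ must carry the frequencies up to $\sqrt{X_*/n}$. At this threshold, losses cost exactly a factor $1/\alpha$. Neither acknowledgements nor continuous nonlinear encoding lower it. We do not determine the exact constant for the criterion in expectation.

## VI. Numerical Example

Take $\alpha=0.5$ and $m=3$. The table evaluates $\Lambda_N/\sqrt N$ from (1), in transmissions per second.

| | $h=0.6$ s | $h=1.8$ s | $h=5$ s |
|---|---|---|---|
| $\gamma=0.1\ \mathrm s^2$ | 1.02 | 0.56 | 0.26 |
| $\gamma=0.01\ \mathrm s^2$ | 1.72 | 0.75 | 0.32 |

At $h=1.8$ s, a tenfold reduction of the gain costs about one third more traffic. For comparison, with the controller gains used in [12], the sufficient condition of [12, Theorem 3] calls for more than $1.37(N-1)$ packets per second at this headway.

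The table gives leading-order terms only. The lower-order terms in our construction are large, so these values are not design rules for short platoons.

## VII. Conclusion

For a platoon disturbed by its leader, the traffic needed for string stability can grow much more slowly than the number of vehicles. Under the stated assumptions it is of order $\sqrt N$, $\ln^2N$ or $\ln N$, depending on the input and on the use of acknowledgements. Without on-board sensing, round-robin and random access cannot attain these rates. The results do not cover unknown initial errors, disturbances on the followers, quantisation, state-dependent scheduling, packets heard by several vehicles, or $p=\infty$. These cases, and the exact constant in expectation, are left for future work.

## Appendix

### A. Preliminary lemmas

The first lemma is used for lower bounds and the second for constructions. Fix a smooth function $\varphi$ with compact support in $(0,1)$ and $\|\varphi\|_p=1$.

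**Lemma 1.** Suppose a scheme has gain $\gamma$, and let $s_0$ be smooth with compact support in $(0,\infty)$. Then

$$
\mathbf E\|s_n-s_0\|_p\le n(\gamma+h)\|(v_0,u_0)\|_p.\tag{6}
$$

If $w=u_0$, then also

$$
\mathbf E\|s_n-s_0(\cdot-nh)\|_p\le n(\gamma+h^2/2)\|u_0\|_p.\tag{7}
$$

*Proof.* By (3), $s_n=H^{-n}s_0-\sum_{i=1}^nH^{-(n-i+1)}\xi_i$. The operator $H^{-1}$ is convolution with a probability density, so $\mathbf E\|s_n-H^{-n}s_0\|_p\le n\gamma\|w\|_p$.

Next, $(H^{-n}s_0)(t)$ is the mean of $s_0(t-Z)$, where $Z$ is a gamma variable with mean $nh$ and variance $nh^2$. Taylor's formula and Minkowski's inequality give $\|H^{-n}s_0-s_0\|_p\le nh\|v_0\|_p$ and $\|H^{-n}s_0-s_0(\cdot-nh)\|_p\le\frac12nh^2\|a_0\|_p$. $\blacksquare$

For $\delta\in(0,h)$, let $F$ be the filter with transfer function $e^{-\delta s}/(1+(h-\delta)s)$. Its kernel is a probability density on $[\delta,\infty)$, so $F$ is a contraction on $\mathcal L_p$.

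**Lemma 2.** Put $z_0=z_1=s_0$. For $n\ge2$, let $z_n$ vanish on $(-\infty,-n\delta]$ and have a locally absolutely continuous second derivative. Suppose $\mathcal V_n$ knows $z_n(t)$ by time $t+n\delta$. Then the vehicles can causally realise $s_n=F^nz_n$, and

$$
u_n=F^nD^2(1+\tau D)z_n,\qquad \xi_n=F^{n-1}\big(z_{n-1}-z_n+RD^2z_n\big),\tag{8}
$$

where $R$ is a convolution whose kernel has $\mathcal L_1$ norm at most $h\delta$.

*Proof.* The stated $u_n(t)$ depends only on $z_n$ up to time $t-n\delta$. It produces $s_n=F^nz_n$ from the zero state. By (3), $\xi_n=F^{n-1}(z_{n-1}-HFz_n)$. Finally,

$$
1-H(s)F(s)=\frac{s^2}{1+(h-\delta)s}\int_0^\delta(h-\delta+t)e^{-st}\,dt,
$$

so $1-HF=RD^2$ with $R$ as claimed. $\blacksquare$

### B. Proof of Theorem 1

**Part $(i)$.** If $\vartheta=\infty$, replace it by $2h$. This only gives the vehicles more information.

*Step 1: A cut through the platoon.* For $t_*\ge0$, put $c_n=t_*+(n-1)\vartheta$. Call a successful transmission on link $n$ *critical* if it occurs in $(c_{n-1},c_n]$. Let $K$ be the total number of critical transmissions.

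Each transmission is critical for a set of $t_*$ of length at most $\vartheta$. Hence $\int_0^{N\vartheta}\mathbf EK\,dt_*\le\vartheta\alpha\lambda\cdot2N\vartheta$. We can therefore fix $t_*$ with $\mathbf EK\le2\vartheta\alpha\lambda$.

Fix $\varpi$, and consider two inputs that vanish up to $t_*$ and produce the same critical packets. We claim that $\mathcal V_n$ behaves identically under both up to time $c_n$. This is clear for $n=1$. If it holds for $n-1$, then the sensor data of $\mathcal V_n$ agree up to $c_n$, and its received packets agree up to $c_{n-1}$. The remaining packets up to $c_n$ are critical, so they agree too. The claim follows by induction.

*Step 2: Gaussian inputs.* Put $L=(N-1)\vartheta-Nh$. For $W\ge1$, let $d=\lfloor L/W\rfloor$. For $\mathbf g\in\mathbb R^d$, define

$$
s_0^{\mathbf g}(t)=W^{-1/p}\sum_{k=1}^d g_k\,\varphi\Big(\frac{t-t_*}{W}-k+1\Big).
$$

Then $\|s_0^{\mathbf g}\|_p=|\mathbf g|_p$ and $\|u_0^{\mathbf g}\|_p\le CW^{-2}|\mathbf g|_p$. Also, $s_0^{\mathbf g}(\cdot-Nh)$ is supported in $[0,c_N]$.

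The critical packets are linear in $\mathbf g$. Let $\Pi=\Pi(\varpi)$ be the orthogonal projection onto the kernel of this linear map, so that $\operatorname{tr}\Pi\ge d-mK$. Let $\mathbf g$ be standard Gaussian and independent of $\varpi$, and put $\mathbf g'=\mathbf g-2\Pi\mathbf g$. The pairs $(\varpi,\mathbf g)$ and $(\varpi,\mathbf g')$ have the same law. By Step 1, they give the same $s_N$ on $[0,c_N]$. The triangle inequality and (7) yield

$$
2\,\mathbf E|\Pi\mathbf g|_p=\mathbf E\|s_0^{\mathbf g}-s_0^{\mathbf g'}\|_p\le CNW^{-2}d^{1/p}.
$$

In the other direction, $|\Pi\mathbf g|_p\ge d^{1/p-1}|\Pi\mathbf g|_1$, and

$$
\mathbf E\big\{|\Pi\mathbf g|_1\,\big|\,\varpi\big\}=\sqrt{2/\pi}\sum_k\Pi_{kk}^{1/2}\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi.
$$

Therefore $1-m\mathbf EK/d\le C_1N/W^2$ for some constant $C_1$. Taking $W=\sqrt{2C_1N}$ gives $2\vartheta\alpha m\lambda\ge d/2$. Since $\vartheta>h$, we have $d\ge c\sqrt N$ for large $N$. This proves $(i)$.

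**Part $(ii)$.** Fix $X>0$, $\delta\in(0,h)$ and $\mu\in(0,1/3]$. Fix also a smooth function $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi=0$ on $[X,\infty)$. We construct a scheme for large $N$ under the condition

$$
\alpha m\lambda\ge(1+6\mu)\frac2\pi\sqrt{XN}.\tag{9}
$$

*Step 1: Ideal references.* For $\nu>0$, let $k_\nu$ and $q_\nu$ be the inverse Fourier transforms of $\psi(\nu\omega^2)$ and $\psi'(\nu\omega^2)$. They are even Schwartz functions whose $\mathcal L_1$ norms do not depend on $\nu$. Convolution with $k_\nu$ preserves affine functions, and $\partial_\nu k_\nu=-D^2q_\nu$. Let $k_0$ be the Dirac mass.

Put $M_0=1$, $M_1=\lceil N^{0.4}\rceil$, $M_2=\lceil N^{0.6}\rceil$ and $M_3=N$. Define

$$
\nu_0=\nu_1=0,\qquad \nu_n=N^{-0.1}+\max\{n-M_1,0\}\ \ (n\ge2),\qquad z_n^*=k_{\nu_n}*s_0.
$$

The convolutions exist because $s_0$ grows at most polynomially. For $n\ge1$ we have $\nu_n\le n-1$ and $0\le\nu_n-\nu_{n-1}\le1$, and

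$$
z_{n-1}^*-z_n^*=\int_{\nu_{n-1}}^{\nu_n}q_\nu*a_0\,d\nu,\qquad D^2z_n^*=k_{\nu_n}*a_0.\tag{10}
$$

Steps 2–5 produce references $z_n$ that satisfy the hypotheses of Lemma 2 and

$$
\sum_{l=0}^3\mathbf E\|D^l(z_n-z_n^*)\|_p\le CN^{-1}\|a_0\|_p.\tag{11}
$$

*Step 2: Batches.* Divide time into frames of length $\eta=\delta/3$. For $g=1,2,3$, group $g$ consists of the vehicles with $M_{g-1}<n\le M_g$. The groups have periods

$$
P_1=\eta,\qquad P_2=\eta\lceil N^{0.35}\rceil,\qquad P_3=\eta\lceil N^{0.55}\rceil.
$$

For $n$ in group $g$,

$$
P_g\le n\eta,\qquad \sqrt{\nu_n}\le CN^{-0.05}P_g.\tag{12}
$$

Fix a group and write $P=P_g$. For $b\in\mathbb Z$, let $I_b=[(b-1-3\mu)P,\,bP]$. Let $\ell_b$ be the affine function tangent to $s_0$ at $bP$, and let $f_b$ be the periodic extension of $s_0-\ell_b$ from $I_b$. *Batch $b$* consists of the two coefficients of $\ell_b$ and the Fourier coefficients of $f_b$. Vehicle $\mathcal V_1$ knows it at time $bP$. Batches with $b\le0$ are zero and count as received by everyone.

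Choose a smooth $\chi\ge0$ supported in $[-1-2\mu,-\mu]$ with $\sum_b\chi(t-b)=1$, and put $\chi_b(t)=\chi(t/P-b)$. A vehicle $\mathcal V_n$ in the group uses

$$
z_n=\sum_b\chi_b\,z_{n,b},\qquad z_{n,b}=\ell_b+k_{\nu_n}*f_b.
$$

If it misses batch $b$, it replaces $z_{n,b}$ by $\ell_{b'}$, where $b'<b$ is the latest batch of its group that it received.

The function $z_{n,b}$ involves only frequencies up to $\sqrt{X/\nu_n}$. So link $n\le M_g$ needs to carry only

$$
J_{g,n}\le3+\frac{(1+3\mu)P_g}{\pi}\sqrt{X/\nu_{\max\{n,\,M_{g-1}+1\}}}
$$

real numbers per batch of group $g$. These sets of numbers shrink as $n$ grows, so each vehicle forwards a subset of what it receives.

Batch $b$ crosses link $n$ in the frame that starts at $bP+(n-2)\eta$. It affects $z_n(t)$ only if $t\ge(b-2)P$. By (12), it is then due at $\mathcal V_n$ before $t+2P+n\eta\le t+n\delta$. Also, $z_n(t)=0$ for $t\le-P$. Hence Lemma 2 applies.

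*Step 3: Schedule and coding.* Put $Q_{g,n}=\lceil J_{g,n}/m\rceil+\ln^2N$. Give each crossing its own slot, of length $(1+\mu)Q_{g,n}/(\alpha\lambda)$, inside its frame.

We check that the slots fit. In any frame, the links used by group $g$ lie in an arithmetic progression of step $P_g/\eta$. Since $Q_{g,n}$ is nonincreasing in $n$, its sum over these links is at most

$$
Q_{g,2}+\frac{\eta}{P_g}\sum_{n=2}^{M_g}Q_{g,n}.
$$

This is $O(N^{0.45})$ for $g=1$ and $O(N^{0.4})$ for $g=2$. For $g=3$, we have $Q_{3,2}=O(N^{0.25})$, and the links $n\le M_2$ contribute $O(N^{0.3})$. Since $\sum_{M_2<n\le N}\nu_n^{-1/2}\le2\sqrt N$, the total for $g=3$ is at most

$$
\eta(1+3\mu)\frac{2\sqrt{XN}}{\pi m}+O(N^{0.45}\ln^2N).
$$

As $(1+\mu)(1+3\mu)\le1+5\mu$, condition (9) makes the slots fit for large $N$. The resulting protocol is open-loop.

Within a slot we use a real Reed–Solomon code [21]. The sender writes its data as the coefficients of $m$ polynomials of degree less than $\lceil J_{g,n}/m\rceil$. At each instant $t_k$ in the slot, it sends their values at $t_k$. Any $\lceil J_{g,n}/m\rceil$ successes determine the data. A vehicle that missed the batch stays silent. The scheme is linear.

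The number of successes in a slot is Poisson with mean $(1+\mu)Q_{g,n}$. By the Chernoff bound, there are too few with probability at most

$$
\rho_0:=\exp(-\mu^2\ln^2N/3).\tag{13}
$$

Different batches use disjoint slots. Hence $\mathcal V_n$ misses $d$ specified batches with probability at most $(N\rho_0)^d$.

*Step 4: Error when no batch is missed.* Put

$$
S_{b,d}=\sum_{|i-b|\le d}\|a_0\|_{p,[(i-1)P,\,iP]},\qquad\text{so that}\qquad\Big(\sum_bS_{b,d}^p\Big)^{1/p}\le(2d+1)\|a_0\|_p.
$$

Since $\eta\le P\le N$, Taylor's formula and Hölder's inequality give $|s_0(t')-\ell_b(t')|\le CN^2d\,S_{b,d}$ whenever $|t'-bP|\le dP$. In particular, $|f_b|\le CN^2S_{b,2}$.

We have $z_{n,b}-z_n^*=k_{\nu_n}*(f_b-s_0+\ell_b)$, and the function in parentheses vanishes on $I_b$. Let $t\in\operatorname{supp}\chi_b$, and let $t'\notin I_b$ satisfy $(d-1)P<|t'-bP|\le dP$. Then $|t-t'|\ge\max\{\mu,d-3\}P\ge\mu dP/4$.

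Now $k_\nu(t)=\nu^{-1/2}k_1(t/\sqrt\nu)$, the function $k_1$ is Schwartz, and $\nu_n\ge N^{-0.1}$. Together with (12), this gives, for $l\le3$,

$$
|D^lk_{\nu_n}(t-t')|\le CN^{0.2}\Big(\frac{\sqrt{\nu_n}}{dP}\Big)^{120}\le CN^{-5}d^{-120}.
$$

Integrating over $t'$ yields

$$
|D^l(z_{n,b}-z_n^*)(t)|\le CN^{-2}\sum_{d\ge1}d^{-119}S_{b,d+1}.
$$

The functions $\chi_b$ have bounded derivatives up to order three and supports of length at most $2P$. At most two of them overlap at any time. By Minkowski's inequality,

$$
\Big\|D^l\sum_b\chi_b(z_{n,b}-z_n^*)\Big\|_p\le CN^{-1}\|a_0\|_p,\qquad l\le3.\tag{14}
$$

This bound is deterministic.

*Step 5: Error due to missed batches.* Suppose $\ell_{b-d}$ is used in place of $z_{n,b}$, where $d\ge1$. The difference is

$$
z_{n,b}(t)-\ell_{b-d}(t)=(k_{\nu_n}*f_b)(t)+\int_{(b-d)P}^{bP}(t-t')a_0(t')\,dt'.
$$

On $\operatorname{supp}\chi_b$, this function and its first three derivatives are bounded by $CN^3d\,S_{b,d+1}$. The event has probability at most $(N\rho_0)^d$. So the resulting change $e_n$ in $z_n$ satisfies, for $l\le3$,

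$$
\mathbf E\|D^le_n\|_p^p\le CN^{3p+1}\sum_{d\ge1}(N\rho_0)^dd^p(2d+3)^p\,\|a_0\|_p^p.
$$

By (13), the coefficient of $\|a_0\|_p^p$ decays faster than any power of $N$. Together with (14), this proves (11).

*Step 6: Gains.* By (8), (10) and (11),

$$
\mathbf E\|\xi_n\|_p\le\big(\|q_1\|_1+h\delta\|k_1\|_1+C/N\big)\|u_0\|_p,\qquad
\mathbf E\|u_n\|_p\le\big(\|k_1\|_1+C/N\big)\|u_0\|_p.
$$

Take $\psi(x)=\psi_0(x/X)$ for a fixed $\psi_0$. Then $\|k_1\|_1$ does not depend on $X$, and $\|q_1\|_1$ is proportional to $1/X$. Choosing $X$ large and $\delta$ small gives gain $\gamma$ for large $N$. $\blacksquare$

### C. Proof of Theorem 2

**Lemma 3.** Let $\vartheta=\infty$. There is a constant $C_0$ such that every scheme with gain $\gamma$, for either input, has the following property. For all $t_*\ge0$ and $2\le n\le N$, with probability at least $9/10$, the interval $(t_*,t_*+C_0n]$ contains successful transmissions on links $2,3,\dots,n$, in this order.

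*Proof.* Under the zero input, (4) gives $\xi_i=0$ for all $i$ almost surely, and hence $s_i=0$.

Take $s_0(t)=\varphi((t-t_*)/L)$ with $L\ge1$. Then $\|s_0\|_p=L^{1/p}$ and $\|(v_0,u_0)\|_p\le CL^{1/p-1}$. Put $T_1=t_*$, and let $T_i$ be the first successful instant on link $i$ after $T_{i-1}$. By induction on $i$, vehicle $\mathcal V_i$ behaves before time $T_i$ as it does under the zero input.

So, on the event $T_n>t_*+L$, we have $\|s_n-s_0\|_p\ge L^{1/p}$ almost surely. By (6), this event has probability at most $Cn/L$. Take $L=C_0n$ with $C_0$ large. $\blacksquare$

**Part $(i)$.** Apply Lemma 3 to consecutive intervals. In the long run, link $n$ is assigned on average at least $0.9/(C_0n)$ instants per unit time. Summing over $n$ gives $\lambda\ge c\ln N$.

Now let the protocol be open-loop, and let $n=2^j\le N$ with $j\ge2$. Let $K_i$ count the instants assigned to link $i$ in an interval of length $C_0n$, and put

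$$
S=\sum_{n/2<i\le n}(1-\alpha)^{K_i}.
$$

Given the instants and the seed, the $K_i$ are fixed and the outcomes are i.i.d. The conditional probability that all these links have a success is therefore at most $e^{-S}$. Lemma 3 gives $\mathbf Ee^{-S}\ge0.9$, so $\mathbb P\{S\le1\}\ge1/2$. When $S\le1$, Jensen's inequality gives

$$
\sum_{n/2<i\le n}K_i\ge\frac n2\cdot\frac{\ln(n/2)}{\ln(1/(1-\alpha))}.
$$

Thus the links in $(2^{j-1},2^j]$ take on average at least $cj$ instants per unit time. Summing over $j$ gives $\lambda\ge c\ln^2N$.

**Part $(ii)$.** *Step 1: References.* Use frames of length $\eta<h/9$. Put $\delta=9\eta$, $J=\lceil\log_2N\rceil$ and $\Delta_j=2^{j+1}\eta$. Let $B_l$ be the $l$-fold convolution of the indicator function of $[-1/2,1/2]$. Define $y_0=s_0$ and

$$
y_j(t)=\sum_{b\in\mathbb Z}s_0(b\Delta_j)\,B_4(t/\Delta_j-b),\qquad 1\le j\le J,
$$

$$
z_n=(2-n/2^j)\,y_j+(n/2^j-1)\,y_{j+1},\qquad 2^j\le n\le2^{j+1},\quad 0\le j<J.
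$$

Since $|y_j(t)-s_0(t)|\le\int_{t-2\Delta_j}^{t+2\Delta_j}|v_0|$, we have $\|y_j-s_0\|_p\le4\Delta_j\|v_0\|_p$. For $2^j<n\le2^{j+1}$, it follows that

$$
\|z_{n-1}-z_n\|_p=2^{-j}\|y_j-y_{j+1}\|_p\le24\eta\|v_0\|_p.
$$

For $l=1,2,3$ and $j\ge1$, the differentiation formula for B-splines gives

$$
D^ly_j(t)=\int\sum_{b\in\mathbb Z+l/2}\frac{B_{4-l}(t/\Delta_j-b)\,B_l(t'/\Delta_j-b)}{\Delta_j}\,D^ls_0(t')\,dt'.
$$

The kernel is nonnegative and integrates to one in each variable. Hence $\|D^lz_n\|_p\le\|D^ls_0\|_p$. If no sample is missed, (8) therefore gives

$$
\|\xi_n\|_p\le(24+9h)\eta\|w\|_p,\qquad\|v_n\|_p\le\|v_0\|_p,\qquad\|u_n\|_p\le3\|u_0\|_p.
$$

Choose $\eta$ so that $(24+9h)\eta\le\gamma/2$.

*Step 2: Schedule.* Call $s_0(b\Delta_j)$ sample $b$ of level $j$. Samples with $b\le0$ are zero and count as received. For $b\ge1$, the sample crosses link $n\le\min\{N,2^{j+1}\}$ in the frame that starts at $b\Delta_j+(n-2)\eta$. It finishes before the next sample of its level starts. So each frame contains at most $J$ crossings.

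Level $j$ enters $z_n$ only if $2^{j-1}<n<2^{j+1}$, and then $\Delta_j<4n\eta$. Every sample needed for $z_n(t)$ is thus due before $t+2\Delta_j+n\eta\le t+n\delta$. Also, $z_n(t)=0$ for $t\le-4n\eta$. Hence Lemma 2 applies.

With acknowledgements, serve the crossings of a frame in turn, repeating each until it succeeds. Call the frame *bad* if it contains fewer than $J$ successes. Without acknowledgements, give each level a slot of length $\eta/J$ in which its sample is repeated. Call the frame *bad* for that level if the slot contains no success.

By Poisson tail bounds, a frame is bad with probability at most $N^{-p-2}$, provided $\lambda\ge C\ln N$ in the first case and $\lambda\ge C\ln^2N$ in the second.

*Step 3: Missed samples.* A vehicle does not forward a sample it has missed. In forming $z_n$, it replaces that sample by the latest earlier one of the same level that it received.

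A sample is missed only if one of its frames is bad, and samples of one level use disjoint frames. So $d$ specified samples are all missed with probability at most $\rho^d$, where $\rho=N^{-p-1}$. By Hölder's inequality,

$$
|s_0(b\Delta_j)-s_0((b-d)\Delta_j)|^p\le(d\Delta_j)^{p-1}\int_{(b-d)\Delta_j}^{b\Delta_j}|v_0|^p.
$$

Sum over $b$ and $d$, and use $4\eta\le\Delta_j\le4N\eta$. The resulting change $e_n$ in $z_n$ satisfies, for $l\le3$,

$$
\mathbf E\|D^le_n\|_p^p\le CN^p\sum_{d\ge1}\rho^dd^p\,\|v_0\|_p^p\le CN^{-1}\|v_0\|_p^p.
$$

By (8), the bounds of Step 1 increase in expectation by at most $CN^{-1/p}\|w\|_p$. This proves $(ii)$. $\blacksquare$

### D. Proof of Theorem 3

By Lemma 3, link 2 must be assigned on average at least $0.9/(2C_0)$ instants per unit time. Round-robin assigns it $\lambda/(N-1)$, so $\lambda\ge cN$.

Under random access, let $\pi_n$ be the probability of choosing link $n$. Lemma 3 forces every $\pi_n$ to be positive. In the notation of its proof, $Z=T_N-t_*$ is a sum of independent exponential variables with rates $\alpha\lambda\pi_n$. Therefore

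$$
\mathbf EZ=\sum_{n=2}^N\frac1{\alpha\lambda\pi_n}\ge\frac{(N-1)^2}{\alpha\lambda},\qquad\mathbf EZ^2\le2(\mathbf EZ)^2.
$$

The Paley–Zygmund inequality gives $\mathbb P\{Z>\mathbf EZ/2\}\ge1/8$, whereas Lemma 3 gives $\mathbb P\{Z>C_0N\}\le1/10$. Hence $\mathbf EZ<2C_0N$, and $\lambda\ge cN$. $\blacksquare$

### E. Proof of Theorem 4

**Part $(i)$.** We use the construction of Appendix B. Choose $X>X_*$ and $\mu$ so that $(1+6\mu)\sqrt X\le(1+\varepsilon)\sqrt{X_*}$. Then (9) holds.

Since $\gamma\int_0^{X_*}e^{h^2x/2}dx=1$ and $X>X_*$, we can choose $\gamma'<\gamma$ and a nonincreasing admissible $\psi$ with $|\psi'(x)|\le\gamma'e^{h^2x/2}$. In particular, $0\le\psi\le1$.

We bound $F^{n-1}(z_{n-1}^*-z_n^*)$ using (10) and Plancherel's theorem. For $n\le M_1$, we have $\nu_n-\nu_{n-1}\le N^{-0.1}$, so its norm is $o(1)\|a_0\|_2$.

For $n>M_1$, let $\nu\le\nu_n\le n-1$ and put $x=\nu\omega^2$. The factor $\psi'(x)$ vanishes unless $x\le X$. Uniformly in that range,

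$$
|F(\mathrm j\omega)|^{n-1}|\psi'(x)|\le\Big(1+\frac{(h-\delta)^2x}{n-1}\Big)^{-(n-1)/2}\gamma'e^{h^2x/2}\le\gamma'e^{h\delta X}+o(1)
$$

as $N\to\infty$. By (8) and (11),

$$
\mathbf E\|\xi_n\|_2\le\big(\gamma'e^{h\delta X}+h\delta+o(1)\big)\|u_0\|_2,\qquad\mathbf E\|u_n\|_2\le(1+o(1))\|u_0\|_2.
$$

For small $\delta$ and large $N$, these are the claimed bounds in expectation.

If no batch is missed, the scheme is a fixed causal linear operator. By (14), it obeys the same bounds for all inputs simultaneously. At most $CNT$ crossings start before time $T$. So, with probability at least $1-CNT\rho_0\to1$, the actual scheme agrees with this operator on $[0,T]$. Causality then gives (5).

**A test space for the lower bounds.** Fix $n\ge2$, $\omega>0$ and a horizon $T$. Consider the real $T$-periodic trigonometric polynomials with frequencies at most $\omega$ whose derivatives of orders $0,\dots,n+2$ vanish at $0$. Restrict them to $[0,T]$ and extend them by zero. They form a space $Y\subset C^{n+2}(\mathbb R)$ with

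$$
\omega T/\pi-n-4\le d:=\dim Y\le\omega T/\pi+1.
$$

For $f\in Y$, equation (3) and integration by parts give

$$
\langle s_0,f\rangle=\langle s_n,(1-hD)^nf\rangle+\sum_{i=1}^n\langle\xi_i,(1-hD)^{i-1}f\rangle,
$$

where $\langle\cdot,\cdot\rangle$ is the $\mathcal L_2[0,T]$ inner product. By Parseval's identity, $\|(1-hD)^{i-1}f\|_2\le|1+\mathrm jh\omega|^{i-1}\|f\|_2$.

Suppose that, for a given $\varpi$, two leader trajectories $s_0,s_0'\in Y$ deliver the same packets on link $n$ during $[0,T]$. Then they produce the same $s_n$ on $[0,T]$. Subtracting the two identities and taking $f=s_0-s_0'$ gives

$$
\|s_0-s_0'\|_2\le\sum_{i=1}^n|1+\mathrm jh\omega|^{i-1}\big(\|\xi_i\|_{2,[0,T]}+\|\xi_i'\|_{2,[0,T]}\big).\tag{15}
$$

Define

$$
G_n(\omega)=\gamma\,\omega^2|1+\mathrm j\tau\omega|\sum_{i=1}^n|1+\mathrm jh\omega|^{i-1}.
$$

Summing the geometric series shows that, for fixed $y\in(0,1]$,

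$$
\lim_{n\to\infty}G_n\big(\sqrt{yX_*/n}\big)=\frac{2\gamma}{h^2}\big(e^{\beta y}-1\big)=\frac{e^{\beta y}-1}{e^\beta-1}.\tag{16}
$$

Let $K_n$ count the successful transmissions on link $n$ in $[0,T]$. The sum $\sum_nK_n$ is Poisson with mean $\alpha\lambda T$.

**Part $(ii)$.** Fix $y<1$ with $\sqrt y>1-\varepsilon/2$, and take $\omega=\sqrt{yX_*/n}$. By (16), there is $n_0$ such that $G_n(\omega)<1$ for all $n\ge n_0$.

Suppose (5) holds for $\varpi$, and that $mK_n<d$ for some $n\ge n_0$. The packets delivered on link $n$ define a continuous map from the unit sphere of $Y$ to $\mathbb R^{mK_n}$. By the Borsuk–Ulam theorem, this map takes the same value at some antipodal pair $\pm s_0$. Both inputs satisfy $\|u_0\|_2\le\omega^2|1+\mathrm j\tau\omega|$. Then (5) and (15) give $2\le2G_n(\omega)$, a contradiction.

Hence (5) implies

$$
\sum_nK_n\ge\frac1m\sum_{n=n_0}^N\Big(\frac T\pi\sqrt{\frac{yX_*}{n}}-n-4\Big)=\big(\sqrt y-o(1)\big)\alpha\Lambda_NT,
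$$

where we used $T\ge N^2$. The left side is Poisson with mean at most $(1-\varepsilon)\alpha\Lambda_NT$. By Chebyshev's inequality, this event has probability tending to zero. The event does not depend on the scheme.

**Part $(iii)$.** Now fix $N$, $n$ and $\omega$, and let the horizon $T$ tend to infinity. Let $\mathbf g$ be a standard Gaussian element of $Y$, independent of $\varpi$. Let $\Pi$ be the orthogonal projection of $Y$ onto the common kernel of the packets delivered on link $n$ in $[0,T]$. Then $\operatorname{tr}\Pi\ge d-mK_n$.

For the leader trajectory $s_0=\mathbf g$, the quantity $\mathbf E\|u_0\|_2^2$ is the trace on $Y$ of a nonnegative quadratic form. It is at most the trace on all trigonometric polynomials with frequencies up to $\omega$. With $\omega_k=2\pi k/T$, this gives

$$
\mathbf E\|u_0\|_2^2\le|1+\mathrm j\tau\omega|^2\sum_{|\omega_k|\le\omega}\omega_k^4=(1+o(1))\,|1+\mathrm j\tau\omega|^2\,\omega^4\,\frac d5.
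$$

Apply (15) to $s_0=\mathbf g$ and $s_0'=\mathbf g-2\Pi\mathbf g$, which have the same joint law with $\varpi$. By (4),

$$
\mathbf E\|\Pi\mathbf g\|_2\le(1+o(1))\,G_n(\omega)\sqrt{d/5}.
$$

On the other hand, rotational invariance gives

$$
\mathbf E\|\Pi\mathbf g\|_2\ge\mathbf E\frac{\|\Pi\mathbf g\|_2^2}{\|\mathbf g\|_2}=\frac{\mathbf E\operatorname{tr}\Pi}{d}\,\mathbf E\|\mathbf g\|_2,
$$

and $\mathbf E\|\mathbf g\|_2=(1+o(1))\sqrt d$. Combining these estimates,

$$
\liminf_{T\to\infty}\frac{m\,\mathbf EK_n}{T}\ge\frac\omega\pi\Big(1-\frac{G_n(\omega)}{\sqrt5}\Big).
$$

Take $\omega=\sqrt{yX_*/n}$, where $y$ attains the maximum that defines $\kappa$. Sum over $n$, and use (16) and $\sum_n\mathbf EK_n=\alpha\lambda T$. This gives $\lambda\ge(\kappa-o(1))\Lambda_N$ as $N\to\infty$. $\blacksquare$
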